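# A Short Proof of the Regret Bound for Deep Hierarchies in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Kveton, Katariya, Zaheer and Ghavamzadeh bounded the Bayes regret of hierarchical Thompson sampling (HierTS) when the mean rewards are the leaves of a Gaussian tree. Their proof computes the posterior recursively and then estimates how each observation propagates through the recursion. We give a short, self-contained proof that needs neither step. It rests on a symmetry: a reward reduces the variance of a node parameter by the same factor by which that parameter reduces the variance of the reward. Two telescoping sums, one along the tree and one over time, then yield the bound. The result is slightly stronger than the original, because a factor exponential in the height of a node is replaced by a sum of prior variances along a path.

## 1. Introduction

In a *multi-armed bandit*, an agent repeatedly picks one of $K$ actions and sees a noisy reward for it. When the actions belong to nested categories, one reward carries information about many actions. Hong et al. (2022a) model this with a Gaussian prior on a tree. Their main result (Theorem 5 in the February 2022 arXiv version, whose numbering we use) bounds the Bayes regret of Thompson sampling in terms of a sum over the nodes, each weighted according to its own prior variance.

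The difficulty lies in these separate weights. After reducing the regret to a sum of posterior variances, the original proof relies on four calculations:

- recursive formulas for the posterior;
- an expansion of the variance of an action into products along its path;
- a lower bound on the precision gained by each ancestor of that action;
- an upper bound on the same gain, which controls a constant $c$ lost at every level.

This note makes two contributions. First, we prove the theorem without any of these calculations. We study the variance of the next *reward* given the parameter of an ancestor. Its ratio across an edge is given exactly by the bivariate normal formula, and its size is bounded by its prior value. Second, the same proof improves the bound. The factor $c^{h_i}$ at a node of height $h_i$ is replaced by one that is never larger, and that grows at most linearly in $h_i$ when the prior variances are bounded.

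## 2. Setting

Let $\mathcal T$ be a finite tree with nodes $\mathcal V$ and root $1$. Its $K$ leaves form the action set $\mathcal A$. Node $i$ has parent $\mathsf{pa}(i)$ and children $\mathsf{ch}(i)$. Its *height* $h_i$ is the largest number of edges between $i$ and a leaf below it. We write $\psi(i)$ for the set of nodes on the path from the root to $i$, both ends included. The root is given a dummy parent $0\notin\mathcal V$, whose parameter is the known constant $\theta_0=\mu_1$.

The unknown parameters $\Theta=(\theta_i)_{i\in\mathcal V}$ and the reward $Y_t$ of the action $A_t$ taken in round $t$ are

$$
\theta_i=\theta_{\mathsf{pa}(i)}+\xi_i,\qquad Y_t=\theta_{A_t}+\epsilon_t, \tag{1}
$$

where all $\xi_i\sim\mathcal N(0,\sigma_{0,i}^2)$ and $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent, with known positive variances. We set

$$
\sigma_{\max}^2=\max_{a\in\mathcal A}\operatorname{var}[\theta_a],\qquad \sigma_{0,\max}=\max_{i\in\mathcal V}\sigma_{0,i}.
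$$

With $A_*=\arg\max_{a\in\mathcal A}\theta_a$, the *Bayes regret* over $n\ge1$ rounds is

$$
\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n(\theta_{A_*}-\theta_{A_t})\Big].
$$

## 3. Algorithm

Let $H_t=(A_\ell,Y_\ell)_{\ell<t}$ be the history. In round $t$, HierTS goes down the tree and draws each parameter from its posterior given $H_t$ and the value drawn for its parent. It then plays the leaf with the largest drawn value.

The action probabilities depend only on the observed past, so they cancel in Bayes' rule. The posterior density of $\Theta$ is therefore proportional to

$$
\exp\Big[-\sum_{i\in\mathcal V}\frac{(\theta_i-\theta_{\mathsf{pa}(i)})^2}{2\sigma_{0,i}^2}-\sum_{\ell<t}\frac{(Y_\ell-\theta_{A_\ell})^2}{2\sigma^2}\Big]. \tag{2}
$$

This density factors along the tree, so the top-down draw is an exact posterior sample. We use only the following consequence: *given $H_t$, the action $A_t$ is independent of $\Theta$ and has the same distribution as $A_*$.*

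## 4. Gaussian Hierarchy

The analysis involves the marginal and conditional posterior variances

$$
\sigma_{t,a}^2=\operatorname{var}[\theta_a\mid H_t],\qquad
\hat\sigma_{t,i}^2=\operatorname{var}[\theta_i\mid\theta_{\mathsf{pa}(i)},H_t].
$$

By (2), the posterior is Gaussian and its covariance depends only on $A_1,\dots,A_{t-1}$. It is the same covariance that we would get had these actions been chosen in advance. To bound the variances, we may thus treat $A_1,\dots,A_n$ as a *fixed sequence*.

For such a sequence, $(\Theta,Y_1,\dots,Y_n)$ is a nondegenerate Gaussian vector, with joint density proportional to (2) at $t=n+1$. We use two textbook properties of Gaussian vectors.

**(G1)** Conditional distributions are Gaussian. Their variances are nonrandom, and do not increase when we condition on more coordinates.

**(G2)** If $(X,Y)$ is bivariate normal with correlation $\rho$, then $\operatorname{var}[X\mid Y]=(1-\rho^2)\operatorname{var}[X]$.

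## 5. Analysis

This section states three lemmas and the regret bound. Appendix A proves all of them.

### 5.1 Key Steps in the Analysis

The first step is the usual passage from regret to posterior variances, following Russo and Van Roy (2014).

**Lemma 1.** *For any $\delta\in(0,1]$, HierTS satisfies*

$$
\mathcal{BR}(n)\le\sqrt{2n\log(1/\delta)\,\mathbb E\Big[\sum_{t=1}^n\sigma_{t,A_t}^2\Big]}+\frac{\sigma_{\max}Kn\delta}{\sqrt{2\pi}}.
$$

Now fix the action sequence. For $i\in\psi(A_t)\cup\{0\}$, define the *predictive variance*

$$
u_{t,i}=\operatorname{var}[Y_t\mid\theta_i,H_t].
$$

At the two ends of the path, $u_{t,0}=\sigma^2+\sigma_{t,A_t}^2$ and $u_{t,A_t}=\sigma^2$. Hence

$$
\sigma_{t,A_t}^2=\sum_{i\in\psi(A_t)}\big(u_{t,\mathsf{pa}(i)}-u_{t,i}\big). \tag{3}
$$

The central observation matches a step down the tree with a step forward in time.

**Lemma 2.** *For any fixed action sequence, round $t$ and node $i\in\psi(A_t)$,*

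$$
\frac{u_{t,\mathsf{pa}(i)}}{u_{t,i}}=\frac{\hat\sigma_{t,i}^2}{\hat\sigma_{t+1,i}^2}.
$$

We can therefore bound each difference in (3) by a multiple of a logarithm that telescopes over time. The outcome involves the node weights of Hong et al. (2022a),

$$
w_i=\lambda_i\log(1+\sigma_{0,i}^2m_i),\qquad
\lambda_i=\frac{\sigma_{0,i}^2}{\log(1+\sigma_{0,i}^2/\sigma^2)},\qquad
m_i=\begin{cases}n\sigma^{-2},& i\in\mathcal A,\\[2pt] \sum_{j\in\mathsf{ch}(i)}\sigma_{0,j}^{-2},& i\notin\mathcal A.\end{cases}
$$

It also involves the factor

$$
\kappa_i=1+\frac1{\sigma^2}\max_{a\in\mathcal A:\ i\in\psi(a)}\ \sum_{j\in\psi(a)\setminus\psi(i)}\sigma_{0,j}^2. \tag{4}
$$

In words, $\kappa_i\sigma^2$ is the largest prior variance, given $\theta_i$, of a reward collected in the subtree of $i$. At a leaf, $\kappa_i=1$.

**Lemma 3.** *For any action sequence, $\sum_{t=1}^n\sigma_{t,A_t}^2\le\sum_{i\in\mathcal V}\kappa_iw_i$.*

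### 5.2 Regret Bound

Hong et al. (2022a) state their theorem for a constant $c$ such that, almost surely,

$$
\hat\sigma_{t+1,i}^{-2}\le c\,\hat\sigma_{t,i}^{-2}\qquad\text{for all nodes } i \text{ and rounds } t. \tag{5}
$$

They instantiate it with $c=1+\sigma_{0,\max}^2/\sigma^2$, and with $c=2$ when $\sigma\ge\sigma_{0,\max}$. We cover all of these choices.

**Theorem 4.** *For any $\delta\in(0,1]$, HierTS satisfies*

$$
\mathcal{BR}(n)\le\sqrt{2n\log(1/\delta)\sum_{i\in\mathcal V}\kappa_iw_i}+\frac{\sigma_{\max}Kn\delta}{\sqrt{2\pi}}. \tag{6}
$$

*If $c$ satisfies (5), or if $c\ge1+\sigma_{0,\max}^2/\sigma^2$, then $\kappa_i\le c^{h_i}$ for every node $i$. In particular,*

$$
\mathcal{BR}(n)\le\sqrt{2n\,\mathcal G(n)\log(1/\delta)}+\sqrt{2/\pi}\,\sigma_{\max}Kn\delta,
\qquad \mathcal G(n)=\sum_{i\in\mathcal V}c^{h_i}w_i. \tag{7}
$$

Inequality (7) is Theorem 5 of Hong et al. (2022a), with the same constants. The condition $\delta\le1$ only ensures that the square root is defined.

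### 5.3 Dependence on Height

To compare (6) with (7), take a balanced binary tree of height $h$ with $\sigma=\sigma_{0,i}=1$. Then $w_i=\log_2(1+n)$ at the leaves and $w_i=\log_23$ elsewhere. The first observation doubles the conditional precision of a leaf, so (5) forces $c\ge2$. There are $K2^{-\ell}$ nodes of height $\ell$, and thus

$$
\mathcal G(n)\ge K\log_2(1+n)+hK\log_23.
$$

In contrast, $\kappa_i=1+h_i$ and $\sum_{\ell\ge1}(1+\ell)2^{-\ell}=3$, which gives

$$
\sum_{i\in\mathcal V}\kappa_iw_i\le K\log_2(1+n)+3K\log_23.
$$

The total weight of the internal nodes drops from order $K\log K$ to order $K$.

## 6. Related Work

The model, the algorithm and inequality (7) are due to Hong et al. (2022a), who extend the two-level variance decomposition of Hong et al. (2022b). We keep their idea of one potential $\log\hat\sigma_{t,i}^{-2}$ per node, and reach the same bound on its final value. By the law of total variance, the differences in (3) are the terms that their Lemma 2 computes explicitly. Our proof never evaluates them.

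The other ingredients also have precedents. Lemma 1 corresponds to Lemma 1 of Hong et al. (2022a), and we prove it by the confidence-bound argument of Russo and Van Roy (2014). Lemma 2 is the Gaussian case of the symmetry of mutual information, since the logarithm of either side is $2I(\theta_i;Y_t\mid\theta_{\mathsf{pa}(i)},H_t)$. The closest use of this idea that we know of is by Basu et al. (2021). Building on Lu and Van Roy (2019), they split the information in a reward between the two levels of a hierarchy by the chain rule.

Bounding a variance by a multiple of an information gain is standard (Srinivas et al., 2010). Applied to the whole tree at once, it gives all nodes the common coefficient $\sigma_{\max}^2/\log(1+\sigma_{\max}^2/\sigma^2)$. At the leaves, this can far exceed the coefficient $\lambda_i$ required in (7). We instead make the conversion separately on each edge.

Later analyses of latent Gaussian models also proceed through explicit covariance decompositions (Aouali et al., 2023; Aouali, 2025, 2026), and the multi-layer bound of Aouali (2025) again has a factor exponential in the layer. Zhu et al. (2026) show that the prior contributes only an additive burn-in term in linear-Gaussian bandits, up to logarithmic factors. Their bound depends on the dimension and spectrum of the prior covariance, and does not have the node-wise form (7).

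## 7. Conclusions

The regret bound for HierTS can be proved without solving for the posterior. Beyond the standard reduction to variances, the proof uses the Markov property of the tree, facts (G1) and (G2), and the monotonicity of the logarithmic mean. It also shows that the exponential factor $c^{h_i}$ can be replaced by the path sum $\kappa_i$. The posterior recursions are still what makes HierTS efficient to run, but its analysis does not depend on them.

## A. Regret Bound Proofs

### A.1 Proof of Lemma 1

Let $\beta=\sqrt{2\log(1/\delta)}$, $\mu_{t,a}=\mathbb E[\theta_a\mid H_t]$ and $Z_{t,a}=(\theta_a-\mu_{t,a})/\sigma_{t,a}$. Since $\sigma_{t,a}\le\sigma_{\max}$ by (G1),

$$
\theta_{A_*}\le\mu_{t,A_*}+\beta\sigma_{t,A_*}+\sigma_{\max}\sum_{a\in\mathcal A}(Z_{t,a}-\beta)_+ .
$$

Each $Z_{t,a}$ is standard normal, so

$$
\mathbb E[(Z_{t,a}-\beta)_+]\le\frac1{\sqrt{2\pi}}\int_\beta^\infty ze^{-z^2/2}\,dz=\frac{\delta}{\sqrt{2\pi}}.
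$$

By the property of $A_t$ in Section 3, $\mathbb E[\mu_{t,A_*}]=\mathbb E[\mu_{t,A_t}]=\mathbb E[\theta_{A_t}]$ and $\mathbb E[\sigma_{t,A_*}]=\mathbb E[\sigma_{t,A_t}]$. Therefore

$$
\mathbb E[\theta_{A_*}-\theta_{A_t}]\le\beta\,\mathbb E[\sigma_{t,A_t}]+\frac{\sigma_{\max}K\delta}{\sqrt{2\pi}}.
$$

Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Lemma 2

Given $\theta_{\mathsf{pa}(i)}$ and $H_t$, the pair $(\theta_i,Y_t)$ is bivariate normal with some correlation $\rho\in(-1,1)$. Applying (G2) in both directions gives

$$
\hat\sigma_{t+1,i}^2=(1-\rho^2)\,\hat\sigma_{t,i}^2,\qquad
\operatorname{var}[Y_t\mid\theta_i,\theta_{\mathsf{pa}(i)},H_t]=(1-\rho^2)\,u_{t,\mathsf{pa}(i)}.
$$

Once $\theta_i$ is fixed, no term of (2) links the subtree of $i$, which contains $A_t$, to the other nodes. So $Y_t$ is independent of $\theta_{\mathsf{pa}(i)}$ given $\theta_i$ and $H_t$, and the left side of the second identity is $u_{t,i}$. Both ratios in the lemma thus equal $1/(1-\rho^2)$. ∎

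### A.3 Proof of Lemma 3

For $x,y>0$, let $L(x,y)=\int_0^1x^sy^{1-s}\,ds$ be the logarithmic mean. It is increasing in both arguments and homogeneous of degree one, and it satisfies $x-y=L(x,y)\log(x/y)$. In particular, $\lambda_i=L(\sigma^2+\sigma_{0,i}^2,\sigma^2)$.

Let $i\in\psi(A_t)$. By (G1), dropping $H_t$ from the conditioning can only increase a predictive variance. So (1) and (4) give

$$
u_{t,i}\le\kappa_i\sigma^2,\qquad
u_{t,\mathsf{pa}(i)}\le\kappa_i\sigma^2+\sigma_{0,i}^2\le\kappa_i(\sigma^2+\sigma_{0,i}^2),
$$

and hence $L(u_{t,\mathsf{pa}(i)},u_{t,i})\le\kappa_i\lambda_i$. By (3) and Lemma 2,

$$
\sigma_{t,A_t}^2
=\sum_{i\in\psi(A_t)}L(u_{t,\mathsf{pa}(i)},u_{t,i})\log\frac{\hat\sigma_{t,i}^2}{\hat\sigma_{t+1,i}^2}
\le\sum_{i\in\mathcal V}\kappa_i\lambda_i\log\frac{\hat\sigma_{t,i}^2}{\hat\sigma_{t+1,i}^2},
$$

because all the logarithms are nonnegative by (G1). We sum over $t$ and use $\hat\sigma_{1,i}=\sigma_{0,i}$ to get

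$$
\sum_{t=1}^n\sigma_{t,A_t}^2\le\sum_{i\in\mathcal V}\kappa_i\lambda_i\log\big(\sigma_{0,i}^2\,\hat\sigma_{n+1,i}^{-2}\big).
$$

By (G1) again, $\hat\sigma_{n+1,i}^{-2}$ is at most the precision of $\theta_i$ given $H_{n+1}$ and *all* other parameters. That precision is the coefficient of $-\theta_i^2/2$ in the exponent of (2) at $t=n+1$, which is at most $\sigma_{0,i}^{-2}+m_i$. The term of node $i$ is therefore at most $\kappa_iw_i$. ∎

### A.4 Proof of Theorem 4

Lemma 3 holds for every action sequence, so it bounds the expectation in Lemma 1. This proves (6). To obtain (7), it remains to show that $\kappa_i\le c^{h_i}$.

If $c\ge1+\sigma_{0,\max}^2/\sigma^2$, then (4) and Bernoulli's inequality give $\kappa_i\le1+h_i(c-1)\le c^{h_i}$.

Suppose instead that $c$ satisfies (5), so that $c\ge1$ by (G1). Let $a$ attain the maximum in (4). The prior density is positive everywhere, so HierTS plays $A_1=a$ with positive probability, and (5) must hold for this first action. As $H_1$ is empty, $u_{1,i}=\kappa_i\sigma^2$ and $u_{1,a}=\sigma^2$. Lemma 2 now gives

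$$
\kappa_i=\frac{u_{1,i}}{u_{1,a}}
=\prod_{j\in\psi(a)\setminus\psi(i)}\frac{\hat\sigma_{1,j}^2}{\hat\sigma_{2,j}^2}\le c^{h_i},
$$

since the product has at most $h_i$ factors. ∎
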